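# Large Common Shifts in Single-Index Bandits: Minimax Regret and a Critical Growth Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A translation shared by all candidates preserves their order but moves the reward baseline. We determine what this costs in single-index bandits with a fixed number of Gaussian candidates, predictable common shifts, and finite noise variance. The unknown link is monotone and Lipschitz, with slope bounded below over the range of the shifts. Let $B$ bound the component of the shift along the reward direction, let $d\ge3$, and let $T\ge d^2$ be large. For shifts of polynomially bounded norm, the minimax expected regret is $\Theta(\min\{T,\ d\log T+d^{1/3}B^{2/3}\})$. With unrestricted orthogonal components it is $\Theta(dB^2\log(1+T/(dB^2)))$, even for linear links. The quadratic dependence of tangent Stein bandits on the reward range is therefore necessary in their general model and avoidable for polynomial shifts. In fixed dimension, with globally bi-Lipschitz links and shifts of norm at most $t\tau_t$ for nondecreasing $\tau_t\ge1$, sublinear regret is possible exactly when $\sum_t\tau_t^{-2}=\infty$. Logarithmic regret survives linear growth, and growth $t^{3/2}$ gives regret $\Theta(T/\log T)$. A polynomial-time greedy policy that knows the shift and slope bounds attains these rates.

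## 1 Introduction

In a single-index bandit, the mean reward is an unknown function of one linear feature. If this link is monotone, the learner needs only the direction that ranks the actions, and Stein's identity recovers it without fitting the link (Kang et al., 2026). Anonymous (2026), cited below as TSB, carries this approach to candidates

$$X_{t,a}=S_t+Z_{t,a},\qquad Z_{t,a}\overset{\text{ind}}{\sim}\mathcal N(0,I_d),\tag{1}$$

whose common shift $S_t$ may depend on the past.

Centering removes $S_t$ from the features. The baseline $f(\theta^\top S_t)$ stays in the reward and inflates the variance of the score. At fixed confidence, the leading term of TSB's regret bound has order $dB_f^2\log T\log(d\log T)$, where $B_f=\sup|f|$. If the shifts move the index over a range of length $B$ on which the link remains informative, then $B_f$ has order at least $B$.

The factor $B^2$ looks removable. The candidate mean reveals the shift up to Gaussian noise, so the learner could predict the baseline and subtract it. We show that two mechanisms limit such a correction. A *drift* keeps visiting new parts of the link, whose unknown heights act as noise. An *echo* feeds earlier actions and rewards back into the shift, which amplifies unit reward noise to size $B$, even in hindsight.

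We make three contributions, under the model of Section 3.

1. We prove lower bounds from both mechanisms. The drift forces regret $d^{1/3}B^{2/3}$, capped at $T$. The echo shows that, for unrestricted shifts, the dependence $dB_f^2\log T$ cannot be improved.
2. We give a greedy policy that matches these bounds up to constants for polynomial and for unrestricted shifts. In between, it is optimal up to an iterated logarithm of the shift norm.
3. For growing shifts and globally bi-Lipschitz links, we give a series test that decides whether sublinear regret is possible.

## 2 Related work

**Unknown-link bandits.** Kang et al. (2026) treat monotone links with a fixed candidate law. Arya & Ong (2026) obtain logarithmic expected regret from per-round Stein updates in a two-arm model without shifts, under a local stability condition. TSB is the closest work. We use its tangent identity and its quadratic regret relation, and our instance class follows its Lemma 3.

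**Regret lower bounds.** Polynomial lower bounds are known for nonmonotone links (Dey et al., 2026; Liu et al., 2026) and arm-specific links (Ma & Cai, 2025). Like Dey et al., we perturb the link by plateau bumps. Their bumps change the optimal action, whereas ours preserve every ranking and conceal the direction. Our passage from Fisher information to regret follows the van Trees approach of Goldenshluger & Zeevi (2013). The $d\log T$ term is of this standard kind.

**Baselines and smoothed contexts.** Action centering removes bounded additive nuisances (Greenewald et al., 2017; Krishnamurthy et al., 2018). Kannan et al. (2018) analyze greedy linear bandits under Gaussian perturbations of bounded adversarial contexts. We are not aware of earlier regret bounds that are sharp in the size of a shift inside an unknown link.

**Online prediction.** Rakhlin et al. (2015) show nonconstructively that Lipschitz single-index models are learnable online. Our forecaster combines a root-finding prediction, as in defensive forecasting (Vovk et al., 2005), with a second-order update and a determinant argument (Hazan et al., 2007; Abbasi-Yadkori et al., 2011).

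**Explosive autoregressions.** Repeated explosive roots degenerate the sample covariance of a vector autoregression and make least squares inconsistent (Phillips & Magdalinos, 2013; Sarkar & Rakhlin, 2019). The echo borrows this degeneracy. It also uses the rewards to keep the index bounded, and it yields a bound against every policy.

Table 1: Minimax expected regret, up to constants, under the conditions of Theorem 1. Here $|\theta^\top S_t|\le B\le T^k$ with $k$ fixed.

| Shifts | Linear link | Unknown link |
|---|---|---|
| Predictable, norm at most $T^k$ | $d\log T$ | $\min\{T,\ d\log T+d^{1/3}B^{2/3}\}$ |
| Announced in advance, any norm | $d\log T$ | $\min\{T,\ d\log T+d^{1/3}B^{2/3}\}$ |
| Predictable, any norm | $dB^2\log(1+T/(dB^2))$ | $dB^2\log(1+T/(dB^2))$ |

## 3 Problem setup

Let $\mathcal F_{t-1}$ be generated by the learner's random seed and its observations before round $t$. The learner sees $K\ge2$ candidates (1). The shift is $\mathcal F_{t-1}$-measurable, and the residuals are independent of $\mathcal F_{t-1}$. Choosing $A_t$ yields

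$$Y_t=f(\theta^\top X_{t,A_t})+\eta_t,\qquad\|\theta\|=1.$$

Given the past, the candidates and the action, $\eta_t$ has mean zero and second moment at most one. The link is continuously differentiable, with $|f(0)|\le1$ and $0\le f'\le1$. The pseudo-regret is

$$\mathrm{Reg}_T=\sum_{t\le T}r_t,\qquad r_t=\max_af(\theta^\top X_{t,a})-f(\theta^\top X_{t,A_t}).$$

An instance consists of $\theta$, $f$, a noise law and a shift rule. Fix $\kappa\in(0,1/4]$. For $1\le B\le R\le\infty$ with $B$ finite, the class $\mathcal C(B,R)$ contains the instances for which, almost surely,

$$|\theta^\top S_t|\le B,\qquad\|S_t\|\le R,\qquad f'\ge\kappa\ \text{ on }[-B-4,B+4].\tag{2}$$

Its members with bounded links satisfy TSB's derivative-information conditions, by Lemma 3 of that paper. Let $\mathfrak R_T(B,R)$ be the minimax expected regret over this class. Constants, including those in $\lesssim$ and $\asymp$, depend only on $K$ and $\kappa$ unless stated otherwise.

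Write

$$\bar Z_t=\frac1K\sum_aZ_{t,a},\qquad M_t=S_t+\bar Z_t,\qquad H_{t,a}=X_{t,a}-M_t,$$

and $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(M_t)$. Let $P_u=I_d-uu^\top$ and $\sigma_K^2=1-1/K$. Let $m_K$ be the expected maximum of $K$ independent standard normals.

## 4 A moment that needs no initialization

We keep the axial part of the selected action and subtract only its mean. The resulting moment is not parallel to $\theta$, but its axial coefficient never exceeds its tangent coefficient.

**Lemma 1 (Centered winner moment).** *Assume (2). Let $u$ be a predictable unit vector, $A_t=\arg\max_au^\top H_{t,a}$, and $U_t=H_{t,A_t}-m_Ku$. For every $\mathcal G_t$-measurable baseline $b$,*

$$\mathbb E[U_t(Y_t-b)\mid\mathcal G_t]=\mu_tP_u\theta+\nu_t(u^\top\theta)u,\qquad0\le\nu_t\le\mu_t.\tag{3}$$

*There is a constant $\nu_0>0$ such that $\nu_t\ge\nu_0$ whenever $|\theta^\top\bar Z_t|\le2$.*

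**Why the ordering matters.** Suppose the learner sums these scores and plays greedily along the sum. The component along $\theta$ drifts upward from any starting point. Because $\nu_t\le\mu_t$, the drift never points away from the ray $\mathbb R_+\theta$. No uniform exploration is needed, for any $K\ge2$.

## 5 Baseline-corrected algorithm and minimax regret

The baseline $y_t=f(\theta^\top S_t)$ solves $f^{-1}(y_t)-\theta^\top S_t=0$. This equation is linear in the pair $(f^{-1},\theta)$, and the forecaster estimates that pair.

Consider an epoch of length $n$ and a target accuracy $h$. For a small constant $\epsilon$, put $J=\lceil\epsilon B/h\rceil$ and place knots at $2Bi/J$ for $|i|\le J$. Let $\phi(y)\in\mathbb R^{2J+1}$ hold the linear-interpolation weights of $y$ clipped to $[-2B,2B]$. Start from $\omega=0\in\mathbb R^{2J+1}\times\mathbb R^d$ and $Q=Q_0$, where

$$\|(\gamma,x)\|_{Q_0}^2=\gamma_0^2+\sum_{i=-J}^{J-1}(\gamma_{i+1}-\gamma_i)^2+nh^2\|x\|^2.$$

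In round $t$, the forecast $b_t$ is the smallest root of $y\mapsto y+\omega^\top(\phi(y),-M_t)$. A root exists because $\phi$ is bounded and continuous. Set

$$z_t=(\phi(b_t),-M_t),\quad\ell_t=z_t^\top Q^{-1}z_t,\quad w_t=\frac1{\max\{1,\ell_t\}},\quad\iota_t=\mathbf 1\{\ell_t\le1\}.$$

The round is *accepted* if $\iota_t=1$. After every round, accepted or not, update

$$\omega\leftarrow\omega+w_t(b_t-Y_t)Q^{-1}z_t,\qquad\text{then}\qquad Q\leftarrow Q+\tfrac{\kappa^2}8w_tz_tz_t^\top.\tag{4}$$

Both $b_t$ and $\iota_t$ are $\mathcal G_t$-measurable.

**Lemma 2 (Forecast accuracy).** *There are constants $\epsilon,C_0$ with the following property. Suppose (2) holds during the epoch and*

$$h\ge\max\{1,B/n\},\qquad n\ge C_0d\log(5+R/h).\tag{5}$$

*Then $\mathbb E\sum_t\iota_t(Y_t-b_t)^2\lesssim nh^2$, and at most $n/4$ rounds with $\|\bar Z_t\|\le4\sqrt d$ are rejected.*

Epoch $j\ge0$ consists of the $n_j=2^j$ rounds $2^j\le t<2^{j+1}$. It has a deterministic scale $h_j$ and one of three modes.

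- *Idle:* $h_j=\infty$ and $b_t=\iota_t=0$.
- *Plain:* $h_j=B$, $b_t=0$ and $\iota_t=1$.
- *Forecast:* $(n_j,h_j)$ satisfies (5), and a fresh forecaster supplies $b_t$ and $\iota_t$.

**Algorithm 1 (Baseline-corrected greedy policy).** Set $v_0=0$. In round $t$ of epoch $j$:

1. Put $u_t=v_{t-1}/\|v_{t-1}\|$, or the first basis vector $\mathbf e_1$ if $v_{t-1}=0$.
2. Compute $b_t$ and $\iota_t$, and play $A_t=\arg\max_au_t^\top H_{t,a}$.
3. Set $v_t=v_{t-1}+W_t$, where $W_t=\iota_th_j^{-2}(H_{t,A_t}-m_Ku_t)(Y_t-b_t)$.

With rank-one updates of $Q^{-1}$, a round takes $O(Kd+(d+\min\{B,t\})^2)$ arithmetic operations.

**Proposition 1 (Per-round regret).** *Let $I_j=\sum_{i\le j}n_i/h_i^2$. In every round $t$ of epoch $j\ge1$,*

$$\mathbb Er_t\lesssim\min\{1,\ dI_j/I_{j-1}^2\},$$

*where the right side is one if $I_{j-1}=0$. The bounds $B,R$ may vary between epochs.*

To state the rates, define

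$$L_\rho(n)=d\rho^2\log\Big(1+\frac n{d\rho^2}\Big),\qquad\Psi(x)=\min\Big\{T,\ d\log T+d^{1/3}B^{2/3}+L_B(\min\{T,dx\})\Big\}.$$

**Theorem 1 (Minimax regret).** *There is a constant $T_0$ such that the following holds for $d\ge3$ and $T\ge\max\{d^2,T_0\}$. Put $\Lambda=\log(R/B)$ and $\Lambda'=\Lambda/\log(e+\Lambda)$, both infinite if $R=\infty$. Then*

$$\Psi(\Lambda')\lesssim\mathfrak R_T(B,R)\lesssim\Psi(\Lambda).$$

*Algorithm 1 attains the upper bound. For every policy, some instance in $\mathcal C(B,R)$ with $\sup|f|\lesssim B+\sqrt{\log T}$ has $\mathrm{Reg}_T\gtrsim\Psi(\Lambda')$ with probability at least $1/2$.*

By concavity of $L_B$, the two sides differ by a factor $O(\log(e+\Lambda))$. They agree in the two main cases.

**Corollary 1 (Polynomial and unrestricted shifts).** *Under the conditions of Theorem 1, with constants also depending on $k$,*

$$\mathfrak R_T(B,R)\asymp\min\{T,\ d\log T+d^{1/3}B^{2/3}\}\quad\text{if }R\le BT^k,\qquad\mathfrak R_T(B,\infty)\asymp L_B(T).$$

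*Proof.* In the first case, $L_B(d\Lambda)\le d\Lambda\le kd\log T$. In the second, $T\ge L_B(T)\ge L_1(T)\ge\frac12d\log T$, and $L_B(T)\gtrsim\min\{T,dB^2\}\ge\min\{T,d^{1/3}B^{2/3}\}$. □

Take $B\ge\sqrt{\log T}$ and $T\ge(dB^2)^2$. The hard instances for $R=\infty$ then lie in TSB's model with $B_f\asymp B$, and they force regret of order $dB_f^2\log T$ with probability at least $1/2$. In this range, the leading term of TSB's guarantee can be improved by at most its factor $\log(d\log T)$.

**Corollary 2 (Sources of the cost).** *The rates in Table 1 hold, with constants also depending on $k$. A linear link means that the learner knows $f(x)=sx$ for some $s\in[\kappa,1]$. Announced shifts form a deterministic sequence given to the learner before play.*

Thus the term $d^{1/3}B^{2/3}$ is the price of not knowing the link. The multiplicative factor $B^2$ requires shifts that are both superpolynomial and unannounced.

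**Theorem 2 (Growing shifts).** *Fix $d\ge3$ and a known nondecreasing sequence $\tau_t\ge1$. Replace (2) by $\|S_t\|\le t\tau_t$ and $f'\ge\kappa$ on $\mathbb R$. Put $\Gamma_t=\sum_{s\le t}\tau_s^{-2}$. Then Algorithm 1 has expected regret $O(\sum_{t\le T}1/\Gamma_t)$. This is the minimax order as $T\to\infty$ if $\tau_t$ is bounded or $\tau_t^2/\log t\to\infty$. Constants here may also depend on $d$ and $\tau$.*

*For every nondecreasing $\tau_t\ge1$, the minimax regret is $o(T)$ if and only if $\sum_t\tau_t^{-2}=\infty$.*

For the envelope $\|S_t\|\le t^k$, the minimax regret therefore has order

$$\begin{cases}\log T,&0\le k\le1,\\ T^{2k-2},&1<k<3/2,\\ T/\log T,&k=3/2,\\ T,&k>3/2.\end{cases}$$

## 6 Drift and echo obstructions

Both constructions simulate a linear experiment with little information. Let $p=d-1$, and let $\varphi$ be the density proportional to $(1-x^2)_+^6$. Draw $\sqrt p\,\vartheta_1,\dots,\sqrt p\,\vartheta_p$ and $\xi_1,\xi_2,\dots$ independently from $\varphi$. Put $\beta=(1,\vartheta)$ and $\theta=\beta/\|\beta\|$. Then $\|\vartheta\|\le1$ and $1\le\|\beta\|\le\sqrt2$.

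In an *ideal experiment*, the shift is a fixed function of the observed past, and

$$Y_t=\tfrac12\big(\beta^\top X_{t,A_t}+\lambda_t\xi_t\big)\tag{6}$$

for deterministic $\lambda_t>0$. Let $x_t$ and $\zeta_t$ be the last $p$ coordinates of $X_{t,A_t}$ and $Z_{t,A_t}$. Summing over the candidates gives $\mathbb E\|\zeta_t\|^4\le3Kp^2$ for every policy. Define

$$\Delta_t=\big(\max_a\theta^\top Z_{t,a}-\theta^\top Z_{t,A_t}\big)\,\mathbf 1\{\max_a|\theta^\top Z_{t,a}|\le4\}\in[0,8].$$

Every instance in Theorems 1 and 2 has $r_t\ge\kappa\Delta_t$.

**Lemma 3 (Information in a random subspace).** *Consider any policy in an ideal experiment. Suppose that for each $0\le t<n$ there are a deterministic $\mathcal I_t\ge0$ and an $\mathcal F_t$-measurable orthogonal projector $\Pi_t$ on $\mathbb R^p$, of fixed rank at least $p/2$, with*

$$\sum_{s\le t}\lambda_s^{-2}\big(\mathbb E\|\Pi_tx_s\|^4\big)^{1/2}\le p\,\mathcal I_t.\tag{7}$$

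*Then, for constants $c,C>0$ and with probability at least $3/4$,*

$$\sum_{t=1}^n\Delta_t\ge c\sum_{t=0}^{n-1}\frac d{d+\mathcal I_t}-C.$$

The projector may be chosen after seeing all data through round $t$. The echo needs this freedom.

**A drift turns the link into noise.** Let $\chi$ be continuously differentiable, equal to one on $[-1,1]$ and zero outside $(-6,6)$, with $|\chi'|\le1/4$. For nondecreasing $\lambda_t$, $t\le n$, set

$$S_t=12t\lambda_t\mathbf e_1,\qquad F(z)=\frac12\Big[z+\sum_t\lambda_t\xi_t\,\chi\Big(\frac z{\lambda_t}-12t\Big)\Big],\qquad f(x)=F(\|\beta\|x).\tag{8}$$

The bumps do not overlap, so $f(0)=0$ and $3/8\le f'\le1$.

If $|\beta^\top Z_{t,a}|\le\lambda_t$ for all $a$, every candidate lands on the $t$-th plateau. The noiseless reward then equals (6). This condition fails with probability at most $2Ke^{-\lambda_t^2/4}$. Since $x_t=\zeta_t$, (7) holds with the identity projector and

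$$\mathcal I_t=\sqrt{3K}\sum_{s\le t}\lambda_s^{-2}.\tag{9}$$

A range $B$ holds $n$ plateaus of width about $B/n$. Their total information is about $n^3/B^2$, which reaches $d$ only at $n\asymp d^{1/3}B^{2/3}$.

**An echo amplifies the reward noise.** Take $f(x)=\|\beta\|x/2$ and $\eta_t=\xi_t/2$, so that (6) holds with $\lambda_t=1$. For $q=\lfloor p/2\rfloor$ and $2\le\rho\le B$, set

$$S_1=\dots=S_q=0,\qquad S_{t+q}=\rho\,(X_{t,A_t}-2Y_t\mathbf e_1).\tag{10}$$

This rule uses only the learner's own observations. It gives $\beta^\top S_{t+q}=-\rho\xi_t$, so $|\theta^\top S_t|\le B$ always. It also gives $x_{t+q}=\rho x_t+\zeta_{t+q}$.

Let $\Pi_t$ have rank $p-q$ and annihilate $x_s$ for $t-q<s\le t$. Solving the recursion backward yields

$$\Pi_tx_s=-\sum_{i=1}^{\lfloor(t-s)/q\rfloor}\rho^{-i}\,\Pi_t\zeta_{s+iq}\qquad(s\le t).$$

By Minkowski's inequality, the $L^4$ norm of this vector is at most $(3Kp^2)^{1/4}/(\rho-1)$. Hence (7) holds with

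$$\mathcal I_t=4\sqrt{3K}\,t/\rho^2.\tag{11}$$

Each round brings a fresh unit Gaussian perturbation, yet in at least half of these $p$ directions the whole history carries information only of order $t/\rho^2$.

## 7 Limitations and conclusion

Centering makes TSB's learner invariant to orthogonal shifts, but the best achievable regret depends on them. With unrestricted predictable shifts, subtracting a predicted baseline cannot improve the minimax order. With polynomial shifts, it replaces the factor $B^2$ by the additive term $d^{1/3}B^{2/3}$.

Our upper bounds hold in expectation, whereas TSB's hold with high probability. They need known shift bounds and a slope bound over the whole range of the shifts, which is stronger than a bound on the average derivative. We have not optimized the dependence on $K$ or $\kappa$. For finite superpolynomial $R$, Theorem 1 leaves a gap of order at most $\log(e+\log(R/B))$.

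## A Proofs

### A.1 The centered winner moment (Lemma 1)

Condition on $\mathcal G_t$, put $c=u^\top\theta$, and write $H_{t,A_t}=\alpha u+V$ with $V\perp u$. We use the decomposition behind TSB's Theorem 1. The sample mean, the centered axial array and the centered tangent array are independent, and the selection uses only the axial array. Thus $\alpha$ and $V$ are independent, and $V\sim\mathcal N(0,\sigma_K^2P_u)$. The variable $\alpha$ has the law of $\max_a(G_a-\bar G)$ for $G\sim\mathcal N(0,I_K)$.

In particular, $U_t$ has conditional mean zero, so the baseline contributes nothing to (3). The noise contributes nothing because it has mean zero given the candidates and the action. Define

$$\Phi(a)=\int_0^a\mathbb E_Vf'(\theta^\top M_t+cr+\theta^\top V)\,dr.$$

The mean reward given $\alpha$ is $c\,\Phi(\alpha)$ plus a constant. Together with Gaussian integration by parts in $V$, this gives the identity in (3), with

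$$\mu_t=\sigma_K^2\,\mathbb E\Phi'(\alpha),\qquad\nu_t=\operatorname{Cov}(\alpha,\Phi(\alpha)).$$

For Lipschitz $F_1,F_2$ and an independent copy $G'$ of $G$, the Gaussian covariance identity (Houdré et al., 1998) states that

$$\operatorname{Cov}(F_1(G),F_2(G))=\int_0^1\mathbb E\big\langle\nabla F_1(G),\nabla F_2(sG+\sqrt{1-s^2}\,G')\big\rangle\,ds.$$

Apply it to $\Phi\circ\alpha$ and $\alpha$. Since $\Phi'\ge0$ and $\|\nabla\alpha\|^2=\sigma_K^2$ almost everywhere, we get $\nu_t\le\mu_t$.

For an independent copy $\alpha'$,

$$\nu_t=\tfrac12\mathbb E[(\alpha-\alpha')(\Phi(\alpha)-\Phi(\alpha'))]\ge0.$$

If $|\theta^\top\bar Z_t|\le2$ and $0\le r\le1$, then (2) gives $\Phi'(r)\ge\kappa\Pr(|\theta^\top V|\le1)\ge\kappa/2$. As $\alpha\ge0$, we may take

$$\nu_0=\tfrac\kappa4\,\mathbb E[(\alpha-\alpha')^2\mathbf 1\{\alpha,\alpha'\le1\}]>0.\qquad\square$$

### A.2 The forecaster (Lemma 2)

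**Comparator.** Let $g$ be the inverse of $f|_{[-B,B]}$, extended to $\mathbb R$ with slope one. Its slopes lie in $[1,1/\kappa]$, and $|g(0)|\le1/\kappa$. Also $g(y_t)=\theta^\top S_t$ and $|y_t|\le2B$.

Let $s=2B/J\le2h/\epsilon$ be the knot spacing. Define

$$\gamma_i=g(is)-is,\qquad\omega_\star=(\gamma,\theta),\qquad\tilde g(y)=y+\gamma^\top\phi(y).$$

Then $\tilde g$ has slopes in $[1,1/\kappa]$ on $\mathbb R$, and $|\tilde g-g|\le s/\kappa$ on $[-2B,2B]$. Since $Js^2=2Bs\le4nh^2/\epsilon$,

$$\|\omega_\star\|_{Q_0}^2\le(1+2Js^2)/\kappa^2+nh^2\lesssim nh^2.$$

Put $\delta_t=\tilde g(Y_t)-\theta^\top M_t$. We have

$$|Y_t-y_t|\le\max_a|\theta^\top Z_{t,a}|+|\eta_t|\tag{12}$$

and $|\delta_t|\le(|Y_t-y_t|+s)/\kappa+|\theta^\top\bar Z_t|$. Hence $\mathbb E\delta_t^2\lesssim h^2$.

**Squared error.** Fix a round and drop its index. Write $e=b-Y$ and $\varepsilon=\omega_\star-\omega$, and mark updated quantities by $+$. The definition of $b$ gives

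$$z^\top\varepsilon=\tilde g(b)-\theta^\top M=ke+\delta\quad\text{for some }k\in[1,1/\kappa].$$

Using (4) and $w\ell\le1$,

$$\|\varepsilon^+\|_Q^2-\|\varepsilon\|_Q^2=-2we(ke+\delta)+w^2\ell e^2\le w(-e^2/2+2\delta^2).$$

Moreover $z^\top\varepsilon^+=(k-w\ell)e+\delta$, so the update of $Q$ adds at most $w(e^2+\delta^2)/4$. Therefore

$$\|\varepsilon^+\|_{Q^+}^2\le\|\varepsilon\|_Q^2-we^2/4+3\delta^2.$$

Summing over the epoch and using $\iota_t\le w_t$ proves the first claim.

**Rejections.** Let $\mathcal N$ be the set of rejected rounds with $\|\bar Z_t\|\le4\sqrt d$. Build $Q'$ from $Q_0$ using only the matrix increments of these rounds. At every time $Q'\preceq Q$, and $w_t\ell_t=1$ on $\mathcal N$. So each increment multiplies $\det Q'$ by at least $1+\kappa^2/8$.

Put $D=2J+1$. The link block of $Q_0$ has trace at most $2D$. Its determinant is one, because the map from $\gamma$ to $\gamma_0$ and the successive differences is unimodular. On $\mathcal N$ we have $\|\phi(b_t)\|\le1$ and $\|M_t\|\le R+4\sqrt d$.

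Bound $\det Q'$ by the product of the determinants of its two diagonal blocks, and bound each of these by the arithmetic–geometric mean inequality. This gives

$$\frac{\kappa^2}{16}|\mathcal N|\le\log\frac{\det Q'}{\det Q_0}\le D\log(2+n/D)+2d\log(5+R/h).$$

Choose $\epsilon$ with $3\epsilon\log(2+1/(3\epsilon))\le\kappa^2/128$, and let $C_0=\max\{3/\epsilon,\,256/\kappa^2\}$. Then $D\le2\epsilon n+3\le3\epsilon n$, and each term on the right is at most $\kappa^2n/128$. Thus $|\mathcal N|\le n/4$.

Both arguments also apply to an epoch cut short by the horizon. □

### A.3 Distance to the reward ray (Proposition 1)

Plain epochs also satisfy both conclusions of Lemma 2, by (12) and $|y_t|\le2B$. Fix a round $t$ in epoch $j$.

**Second moments.** We have $\mathbb E[\|U_s\|^4\mid\mathcal G_s]\lesssim d^2$. With (12) and the conditional noise bound, this gives $\mathbb E\|U_s\|^2(Y_s-y_s)^2\lesssim d$. Since $\iota_s$ and $y_s-b_s$ are $\mathcal G_s$-measurable,

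$$\mathbb E\,\iota_s\|U_s\|^2(Y_s-b_s)^2\lesssim d\big(1+\mathbb E\,\iota_s(y_s-b_s)^2\big)\lesssim d\big(1+\mathbb E\,\iota_s(Y_s-b_s)^2\big).$$

Summing over epochs yields

$$\sum_{s<t}\mathbb E\|W_s\|^2\lesssim dI_j.\tag{13}$$

**The potential.** Let $\bar v=(\theta^\top v)_+\theta$ be the projection of $v$ onto $\mathbb R_+\theta$, and let $\mathcal D(v)=\|v-\bar v\|^2$. Then

$$\mathcal D(v+W)\le\mathcal D(v)+2\langle v-\bar v,W\rangle+\|W\|^2.$$

Write $v=\|v\|u$ and $c=u^\top\theta$. The inner product of $v-\bar v$ with the moment (3) equals $\|v\|\nu c$ if $c\le0$. It equals $-\|v\|(\mu-\nu)c(1-c^2)$ if $c>0$. Both are nonpositive, so (13) gives $\mathbb E\mathcal D(v_{t-1})\lesssim dI_j$.

**Progress along the ray.** Call a round typical if $|\theta^\top\bar Z_s|\le2$ and $\|\bar Z_s\|\le4\sqrt d$. These events are independent, and each has probability at least $3/4$.

Give each round of epoch $i<j$ the weight $h_i^{-2}\le1$. The total weight is $I=I_{j-1}$, which we may assume positive. By Chebyshev's inequality, the atypical rounds have weight at most $I/2$, except with probability $16/I$. The rejected typical rounds have weight at most $I/4$. So the accepted typical rounds have weight at least $I/4$, outside the same exceptional event.

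The component of (3) along $\theta$ is $\mu(1-c^2)+\nu c^2\ge\nu\ge0$. Hence

$$\sum_{s<t}\mathbb E[\theta^\top W_s\mid\mathcal G_s]\ge\nu_0I/4$$

except with probability $16/I$. The difference between $\theta^\top v_{t-1}$ and this sum is a martingale with second moment $O(dI_j)$, by (13). Therefore

$$\Pr(\theta^\top v_{t-1}<\nu_0I/8)\lesssim dI_j/I^2.$$

Outside this event, $c_t=u_t^\top\theta$ is positive and

$$1-c_t\le1-c_t^2=\frac{\mathcal D(v_{t-1})}{\|v_{t-1}\|^2}\lesssim\frac{\mathcal D(v_{t-1})}{I^2}.$$

It follows that $\mathbb E(1-c_t)\lesssim\min\{1,dI_j/I^2\}$.

Finally, as in TSB's Lemma 2, the best residual index has conditional mean $m_K$ and the selected one has conditional mean $c_tm_K$. Since $0\le f'\le1$, we obtain $\mathbb Er_t\le m_K\mathbb E(1-c_t)$. □

### A.4 Schedules and upper bounds

Suppose epochs $j-1$ and $j$ are not idle and $h_j\ge h_{j-1}/2$. Then $I_j\le9I_{j-1}$. By Proposition 1, each round of epoch $j$ costs $O(\min\{1,d/I_j\})$, so the epoch costs

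$$O(\min\{n_j,\ dh_j^2\}).\tag{14}$$

**Theorem 1.** Let $N=C_1d\log(dR/B)$, with $C_1$ so large that $n\ge N$ implies $n\ge C_0d\log(5+nR/B)$. Then (5) holds whenever $n\ge N$ and $h\ge\max\{1,B/n\}$.

If $N\le dB^2$, stay idle while $n_j<N$, and then forecast with $h_j=\max\{1,B/n_j\}$. The first forecast epoch ends before round $4N$. By (14), the regret is at most a constant times

$$\min\{N,T\}+\sum_{n_j\le T}\Big(d+\min\Big\{n_j,\frac{dB^2}{n_j^2}\Big\}\Big)\lesssim\min\{N,T\}+d\log T+d^{1/3}B^{2/3}.\tag{15}$$

The bound (15) is valid for this schedule for any $N$. In the present case, also $\min\{N,T\}\lesssim L_B(\min\{N,T\})$.

If $N>dB^2$, use plain epochs while $n_j<N$, and then forecast with $h_j=\max\{1,BN/n_j\}$. The scale never falls by more than half, so (14) applies to every $j\ge1$. The plain epochs cost $O(L_B(\min\{N,T\}))$. Forecast epochs occur only if $T\ge N$. They cost $O(dB^2+d\log T)$, and $dB^2\lesssim L_B(N)$.

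The function $L_B$ is increasing and concave, with $0\le L_B(n)\le n$. Therefore

$$L_B(\min\{N,T\})\lesssim d\log d+L_B(\min\{d\Lambda,T\}).$$

Together with the trivial bound $O(T)$, this proves the upper bound.

**Corollary 2.** For a linear link $f(x)=sx$, delete the link block from the forecaster. Appendix A.2 then applies with $\tilde g(y)=y$, $\omega_\star=s\theta$ and $h=1$, under the single condition $n\ge C_0d\log(5+R)$. Staying idle until this holds gives regret $O(d\log(RT))$.

For announced shifts, let $\Sigma=\sum_tS_tS_t^\top$, summed over the epoch. In the forecaster only, replace $M_t$ by

$$\tilde S_t=B\sqrt n\,(\Sigma^\dagger)^{1/2}S_t,\qquad\text{with comparator}\qquad\tilde\theta=\frac{\Sigma^{1/2}\theta}{B\sqrt n}.$$

Then $\tilde\theta^\top\tilde S_t=\theta^\top S_t$, $\|\tilde\theta\|\le1$ and $\|\tilde S_t\|\le B\sqrt n$. Appendix A.2 applies with $R=B\sqrt n$, so (15) holds with $N=O(d\log d)$. Combining the two modifications gives $O(d\log(BT))$ for a linear link with announced shifts. The last row of Table 1 uses the upper bound of Corollary 1.

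**Theorem 2.** In epoch $j$, take $B=R=2n_j\tau_{2n_j}$ and $h_j=2\tau_{2n_j}$. Condition (5) holds from some epoch $j_0$ on, and earlier epochs are idle. The later scales are nondecreasing, and

$$\frac{n_i}{h_i^2}\ge\frac18\sum_{2n_i\le s<4n_i}\tau_s^{-2}.$$

Thus $I_j\gtrsim\Gamma_t$ for $t$ in epoch $j>j_0$, and $\mathbb Er_t=O(1/\Gamma_t)$. This gives regret $o(T)$ whenever $\Gamma_t\to\infty$. □

### A.5 Posterior spread and regret (Lemma 3)

**Small balls.** Only the rewards contribute factors depending on $\vartheta$ to the likelihood. The posterior density given $\mathcal F_t$ is therefore

$$\pi(\vartheta)\propto\prod_{i\le p}\varphi(\sqrt p\,\vartheta_i)\prod_{s\le t}\varphi\Big(\frac{2Y_s-\mathbf e_1^\top X_{s,A_s}-\vartheta^\top x_s}{\lambda_s}\Big).$$

It is twice continuously differentiable and compactly supported, and its first two derivatives vanish where it does. Put $\psi=-(\log\varphi)''=12(1+x^2)/(1-x^2)^2$, and note that $\mathbb E\psi(\xi_1)^2<\infty$. For a unit vector $v$, the identity $\int\partial_v^2\pi=0$ gives

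$$\mathcal J(v):=\int\frac{(\partial_v\pi)^2}\pi=\mathbb E\Big[p\sum_iv_i^2\psi(\sqrt p\,\vartheta_i)+\sum_{s\le t}\frac{\psi(\xi_s)(v^\top x_s)^2}{\lambda_s^2}\,\Big|\,\mathcal F_t\Big].$$

This is a statement about the posterior, so $v$ may be $\mathcal F_t$-measurable. Let $v_1,\dots,v_r$ be an orthonormal basis of the range of $\Pi_t$. By Cauchy–Schwarz and (7),

$$\mathbb E\sum_k\mathcal J(v_k)\lesssim p(p+\mathcal I_t).$$

The posterior density of $v^\top\vartheta$ is at most $\frac12\int|\partial_v\pi|\le\frac12\sqrt{\mathcal J(v)}$. A point in a ball of radius $\varepsilon$ has at least $r/2$ of its coordinates $v_k^\top\vartheta$ within $\varepsilon\sqrt{2/r}$ of those of the center. By Markov's inequality, every such ball has posterior mass at most

$$\frac2r\sum_k\varepsilon\sqrt{\frac{2\mathcal J(v_k)}r}\le\frac{2\sqrt2\,\varepsilon}r\Big(\sum_k\mathcal J(v_k)\Big)^{1/2}.\tag{16}$$

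The right side has expectation $O(\varepsilon\sqrt{(d+\mathcal I_t)/d})$.

**No decision rule suits two distant parameters.** Given $\mathcal F_t$, the next action is a fixed function of the next residuals. Let $\bar\Delta_t(\vartheta)$ be the resulting mean of $\Delta_{t+1}$ at parameter $\vartheta$.

Take $\vartheta,\vartheta'$ in the unit ball, with directions $\theta,\theta'$, and a plane containing both directions. Let $E$ be the event that every residual has projection of length at most $4$ on this plane. By rotational symmetry, $m'=\mathbb E[\mathbf 1_E\max_av^\top Z_a]>0$ is the same for all unit $v$ in the plane, and it depends only on $K$. The selected residual satisfies $(\theta+\theta')^\top Z_A\le\max_a(\theta+\theta')^\top Z_a$. Hence

$$\bar\Delta_t(\vartheta)+\bar\Delta_t(\vartheta')\ge m'(2-\|\theta+\theta'\|)\ge\frac{m'}4\|\theta-\theta'\|^2\ge\frac{m'}{16}\|\vartheta-\vartheta'\|^2.$$

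The last step uses $\theta_1\ge1/\sqrt2$ and $\theta_1(\vartheta-\vartheta')=(\theta-\theta')_{2:d}-(\theta_1-\theta_1')\vartheta'$.

So the set $\{\bar\Delta_t<m'\varepsilon^2/32\}$ lies in a ball of radius $\varepsilon$. Put $a_t=d/(d+\mathcal I_t)$. By (16), a small constant $c'$ gives $\Pr(\bar\Delta_t<c'a_t)\le1/16$ for every $t$. Markov's inequality applied to $\sum_ta_t\mathbf 1\{\bar\Delta_t<c'a_t\}$ then shows that

$$\sum_t\bar\Delta_t\ge\frac{c'}2\sum_ta_t$$

with probability at least $7/8$.

**Realized gaps.** For $x\in[0,1]$ we have $e^{-x}\le1-x/2$. Hence $\exp\{\sum_t(\bar\Delta_t/16-\Delta_{t+1}/8)\}$ is a supermartingale given $\vartheta$. With probability at least $7/8$,

$$\sum_t\Delta_{t+1}\ge\frac12\sum_t\bar\Delta_t-8\log8.$$

A union bound completes the proof. □

### A.6 Lower bounds

**Transfer to admissible instances.** Run the policy on an ideal experiment and on a random admissible instance, using the same seed, residuals, $\vartheta$ and $\xi$. Suppose the two runs agree for $n$ rounds with probability at least $3/4$. Lemma 3 and $r_t\ge\kappa\Delta_t$ then give

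$$\mathrm{Reg}_T\ge\kappa\Big(c\sum_{t=0}^{n-1}\frac d{d+\mathcal I_t}-C\Big)\tag{17}$$

with probability at least $1/2$. By averaging, the same holds for some fixed instance. Shifts after round $n$ are zero. We will use

$$\sum_{t=0}^{n-1}\frac d{d+t/\rho^2}\ge L_\rho(n).$$

Each construction below agrees with its ideal experiment with probability at least $9/10$. This leaves room to make the links bounded in Theorem 1. Put $B^*=B+4+\sqrt{2\log(40KT)}$. Keep $f(0)=0$, and multiply $f'$ by a continuous cutoff with values in $[0,1]$ that equals one on $[-B^*,B^*]$ and vanishes outside $[-B^*-1,B^*+1]$. Then $|f|\le B^*+1$. A Gaussian tail bound shows that this changes the run with probability at most $1/20$.

In the next three steps we omit the additive constant in (17).

**No shift.** Take $S_t=0$, $f(x)=\|\beta\|x/2$ and $\eta_t=\xi_t/2$. Here $\mathcal I_t=\sqrt{3K}\,t$, and (17) has order $L_1(T)\ge\frac12d\log T$.

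**Drift.** Use (8) without reward noise, with

$$n=\lfloor\min\{T,d^{1/3}B^{2/3}\}\rfloor,\qquad\lambda_t=B/(12n).$$

Then $\|S_t\|\le B$ and $\lambda_t^2\ge n/(144d)$. By (9), $\mathcal I_t\lesssim d$, so (17) has order $n$.

The runs disagree with probability at most $2KTe^{-n/(576d)}$. This is at most $1/10$ if $n\ge1152\,d\log T$ and $T\ge20K$. For smaller $n$, the no-shift bound already has order at least $n$.

**Echo.** We want a bound of order $L_B(\min\{T,d\Lambda'\})$. If $B<2$ or $\Lambda<2\log T$, this quantity is $O(d\log T)$ and the no-shift bound suffices. Assume otherwise. In the admissible instance, follow (10), but replace a shift by zero whenever it would violate (2).

If $R=\infty$, take $\rho=B$ and $n=T$. The ideal run never violates (2), and (11) gives order $L_B(T)$.

If $R<\infty$, take

$$\rho=\min\{B,e+\Lambda\},\qquad n=\min\{T,\ q\lfloor\Lambda'/2\rfloor\}.$$

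For large $T_0$ we have $\Lambda'\ge2$. Since $d/4\le q\le d$, it follows that $n\asymp\min\{T,d\Lambda'\}$.

It remains to check the norm bound. Let $\zeta^*=\max_{t\le n}\|\zeta_t\|$. In the ideal run, $\|x_t\|\le\rho^{\lceil t/q\rceil}\zeta^*$ and $S_{t+q}=\rho(-\vartheta^\top x_t-\xi_t,\ x_t)$. Thus

$$\max_{t\le n}\|S_t\|\le\rho^{\lceil n/q\rceil}(2\zeta^*+1)\le e^{\Lambda/2}(2\zeta^*+1).$$

By Markov's inequality, $\zeta^*\le\sqrt{10KTd}$ with probability at least $9/10$. On this event, $T\ge\max\{d^2,T_0\}$ gives $2\zeta^*+1\le T\le e^{\Lambda/2}$. All shifts then have norm at most $e^\Lambda\le R$, and the runs agree.

By (11), the bound (17) has order $L_\rho(n)$. If $\rho=B$, this is the desired quantity. If $\rho=e+\Lambda$, then $n\le d\rho^2$, so $L_\rho(n)\gtrsim n\ge L_B(n)$.

**Theorem 1 and Corollary 2.** The largest of the three bounds has order at least $\Psi(\Lambda')\ge\log T$. This absorbs the additive constant when $T_0$ is large, and proves Theorem 1.

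Without the cutoff, the no-shift and echo instances have linear links. The no-shift and drift instances have deterministic shifts that do not depend on $\vartheta$ or $\xi$, so announcing them changes nothing. This proves the lower bounds in Table 1.

**Theorem 2.** No cutoff is used here. If $\tau_t$ is bounded, then $\sum_{t\le T}1/\Gamma_t\asymp\log T$, and the no-shift bound applies.

Suppose $\tau_t^2/\log t\to\infty$. For $t_0<t\le T$, use the noiseless drift (8) with $\lambda_t=\tau_t/12$, so that $S_t=t\tau_t\mathbf e_1$. Place bumps only for these rounds. For $t\le t_0$, use zero shifts, $\lambda_t=1$ and noise $\xi_t/2$. The early rounds avoid all bumps if $|\beta^\top Z_{t,a}|\le\lambda_{t_0+1}$.

The runs therefore disagree with probability at most

$$2Kt_0\,e^{-\lambda_{t_0+1}^2/4}+2K\sum_{t>t_0}e^{-\lambda_t^2/4}.$$

This is below $1/10$ for some $t_0$ independent of $T$. By (9), $\mathcal I_t\lesssim t_0+\Gamma_t$. So (17) has order $\sum_{t\le T}1/\Gamma_t\ge\log T$, which proves the matching lower bound.

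Finally, suppose $\sum_t\tau_t^{-2}<\infty$. Monotonicity gives $t/\tau_t^2\to0$, so the preceding case applies. Since $\Gamma_t$ is bounded, the minimax regret is linear. □
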